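# How Many Sample Paths Does Pre-training of Bayesian Optimization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian optimization (BO) algorithm can be pre-trained by running its $K$ candidate configurations on $N$ Gaussian process (GP) sample paths and keeping the one with the lowest cumulative regret. We ask how $N$ must grow with the horizon $T$ for the result to retain the regret rate of the best candidate. For GP-UCB under any nondegenerate GP on a finite domain, we show that pre-training with $N=T^{\kappa}$, $0\le\kappa<1$, gives Bayes regret $T^{1-\kappa+o(1)}$, although the best candidate has $O(\log^2T)$. We then propose to monitor the deployed run with posterior samples and to re-train when a learned cap is exceeded. For arbitrary candidates, $O(\log K)$ training paths in expectation suffice to match the best Bayes regret within a factor $O(\log\log T)$ and an additive constant. This factor cannot be removed by any procedure that learns about the candidates by deploying them or simulating them on posterior draws. For $N$ at least polylogarithmic in $T$ and $K$, the optimal factor is $\log_2(\log T/\log N)$ up to an additive constant.

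## 1 Introduction

The performance of Bayesian optimization (BO) depends on parameters such as the exploration weight of an acquisition function. Katayama et al. (2026) proposed *pre-trained BO*, which chooses them by minimizing the average cumulative regret over $N$ sample paths of a Gaussian process (GP). Its appeal is that the output is still an established algorithm. For finitely many candidates, they bound the excess Bayes regret over $T$ iterations by $O_p(T/\sqrt N)$.

We ask whether the output also inherits the regret rate of the best established candidate, and how many sample paths this takes. An additive error bound does not settle the question, because the best Bayes regret can be as small as $\log^2T$.

The answer for pre-trained BO is negative unless $N$ is almost as large as $T$. A sample of $N$ paths displays the full cost of exploration, but hides failures of probability below $1/N$. As a result, pre-trained GP-UCB explores as though the horizon were $N$.

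The need for many paths nevertheless disappears if simulation may continue after deployment. Regret measured against a fresh posterior sample at each step is an unbiased score that can also be computed during the real run. We use it to notice when the real run becomes more costly than almost all of its simulations, and we then train again. Since this happens rarely, large re-training samples add little to the expected simulation cost.

Our contributions are the following.

- We determine the exploration weight and the regret exponent of pre-trained GP-UCB for every nondegenerate GP on a finite domain.
- We give a procedure with a multiplicative regret guarantee whose expected number of training paths does not depend on $T$. It requires no assumption on the candidates.
- We prove matching lower bounds. Let $\Lambda=\log T/\log N$. The optimal factor is $\log_2\Lambda+O(1)$ when $N$ bounds the expected number of training paths, and it is of order $\Lambda$ when $N$ is a hard limit.

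## 2 Bayesian Optimization (BO)

### 2.1 Preliminary

Let $\mathcal X\subset\mathbb R^d$ be compact. Throughout, we condition on the initial dataset, so that $f\sim\mathcal{GP}(\mu_0,\Sigma_0)$. We assume continuous sample paths, which implies
$$C_0:=\mathbb E\|f\|_\infty^2<\infty .$$
Evaluating $x_t$ returns $f(x_t)$ plus independent $\mathcal N(0,\sigma_{\rm noise}^2)$ noise, where $\sigma_{\rm noise}\ge0$. The posterior mean and variance after $t$ evaluations are $\mu_t$ and $\sigma_t^2$. With $f^\star=\max f$, the cumulative regret is
$$R_T=\sum_{t=1}^T\{f^\star-f(x_t)\}.$$

Each element $\theta$ of a set $\Theta$ of size $K$ specifies a possibly randomized BO algorithm, which we call a *candidate*. Define
$$\rho_\theta(f)=\mathbb E_\theta[R_T\mid f],\qquad \mathrm{BR}_T(\theta)=\mathbb E\rho_\theta(f),\qquad \mathrm{BR}_T^\star=\min_{\theta\in\Theta}\mathrm{BR}_T(\theta).$$
A sample path on which candidates are run is called a *training function*.

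### 2.2 Parameter Configuration by Pre-training

Let $\widehat{\mathrm{BR}}_T(\theta)$ be the average of $R_T$ over one run on each of $N$ independent training functions. Pre-trained BO deploys a minimizer $\hat\theta_N$ of this average.

Consider GP-UCB (Srinivas et al., 2010),
$$x_{t+1}\in\operatorname*{argmax}_x\ \mu_t(x)+\theta\sigma_t(x),\qquad \Theta=\{h,2h,\dots\}\cap(0,2\sqrt{\log T}],$$
with a fixed step $h>0$ and a fixed tie-breaking rule. The simulated noise may be shared among candidates or drawn separately.

**Theorem 2.1.** *Let $2\le|\mathcal X|<\infty$, $\Sigma_0\succ0$ and $\sigma_{\rm noise}>0$, and let $\mu_0$ be arbitrary. Suppose that $\log N/\log T\to\kappa\in[0,1)$ as $T\to\infty$. Then $\mathrm{BR}_T^\star=O(\log^2T)$, whereas, in probability,*
$$\frac{\hat\theta_N^2}{2\log T}\to\kappa,\qquad \frac{\log\mathrm{BR}_T(\hat\theta_N)}{\log T}\to1-\kappa .$$

Appendix A gives the proof. A run with weight $\theta$ abandons the maximizer with probability about $e^{-\theta^2/2}$. Pre-training lowers $\theta$ until such failures appear in the sample, which happens near $\sqrt{2\log N}$. The deployed run then fails with probability about $1/N$, and a failure costs about $T$.

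## 3 Proposed Method: Monitored Pre-trained BO

### 3.1 Evaluation by Monitored Regret

Suppose that a run has proposed $x_t$. Draw an independent path $\tilde f_t$ from the posterior given all observations so far, and set
$$c_t=\max_x\tilde f_t(x)-\tilde f_t(x_t)\ \ge0 .$$
We call the sum of $c_t$ over a run its *monitored regret*. If $\mathcal F_t$ denotes the history up to and including the choice of $x_t$, then
$$\mathbb E[c_t\mid\mathcal F_t]=\mathbb E[f^\star-f(x_t)\mid\mathcal F_t].\tag{1}$$

In a simulated run, the monitor conditions on the real observations collected before the simulation and on that run's simulated observations. Monitoring adds one posterior draw and one maximization per step, the cost of a step of Thompson sampling. No candidate is run on $\tilde f_t$, so it is not a training function.

### 3.2 Selection, Capping and Re-training

Fix $\eta\in(0,1]$ and an integer $q\ge2$, and put
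$$r=\lceil9\eta^{-2}\log(4K)\rceil,\qquad n_j=4r\,q^{2^{j-1}} .$$

> **Algorithm 1: Monitored pre-trained BO.** For rounds $j=1,2,\dots$, while the number $T'$ of remaining evaluations is positive:
> 1. Draw $n_j$ training functions from the current posterior.
> 2. On each, run the first $T'$ steps of every candidate and record its monitored regret.
> 3. Let $\hat\theta_j$ have the smallest average record. Let the cap $B_j$ be the $r$-th largest of its $n_j$ records.
> 4. Run $\hat\theta_j$ on $f$. End the round after the first evaluation at which the monitored regret of this run exceeds $B_j$, or when no evaluations remain.

Every run starts from the candidate's initial state. Observations from earlier rounds are used only for drawing training functions and for monitoring.

### 3.3 Theoretical Properties

**Theorem 3.1.** *For every GP as in Section 2.1, every family of $K$ candidates and every $T$, Algorithm 1 uses at most $8rq$ training functions in expectation, and*
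$$\mathbb ER_T\le(1+\eta)\Big\{2+\log_2\Big(1+\frac{\log T}{\log q}\Big)\Big\}\mathrm{BR}_T^\star+27\sqrt{C_0/q}.\tag{2}$$
*Moreover, for every $\theta\in\Theta$,*
$$\mathbb ER_T\le(1+\eta)\Big\{\mathrm{BR}_T(\theta)+3\sqrt{\mathbb E[\rho_\theta(f)^2]/q}\Big\}+17\sqrt{C_0/q}.\tag{3}$$

Appendix B gives the proof. With $\eta=1$ and $q=2$, the algorithm uses $O(\log K)$ training functions and loses a factor $O(\log\log T)$. In the setting of Theorem 2.1, it attains regret $O(\log^2T\log\log T)$ from $O(\log\log T)$ training functions. Pre-trained BO with that many has regret $T^{1-o(1)}$.

By (3), the factor can be brought close to one if $\rho_\theta(f)$ has bounded relative variance for the best candidate. The tails of the other candidates play no role.

**Corollary 3.1.** *Let $T$ exceed an absolute constant, $(\log T)^4\le N\le T$, and $\log(4K)\le\sqrt N$. For suitable $\eta$ and $q$, Algorithm 1 uses at most $N$ training functions in expectation and satisfies*
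$$\mathbb ER_T\le(\log_2\Lambda+6)\,\mathrm{BR}_T^\star+\sqrt{C_0},\qquad \Lambda=\frac{\log T}{\log N}.$$

We next show that this factor is optimal. A *simulation-based procedure* knows the GP and has unlimited computation. It accesses the candidates only through two operations, which it may interleave adaptively.

- **(S)** Draw a training function from the posterior given the real observations so far. Run any candidates on it, and inspect the function and all trajectories.
- **(R)** Start or resume a real run of a candidate, and advance it one step by evaluating $f$ at its proposed point.

Its $T$ real evaluations are all made through (R). Pre-trained BO and Algorithm 1 are both of this form. Some restriction on the evaluations is necessary, since a procedure that knows the GP could otherwise compute the Bayes-optimal policy.

**Theorem 3.2.** *Let $N\ge\max\{2,(\log T)^4\}$ and $\Lambda\ge2^{16}$. There are a noise-free GP on a finite domain and a number $K$ with $\log(4K)\le\sqrt N$ such that the following holds. If a simulation-based procedure uses at most $N$ training functions in expectation for every family of $K$ candidates, then for some such family*
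$$\mathbb ER_T\ge(\log_2\Lambda-16)\,\mathrm{BR}_T^\star+T^{1/3}\sqrt{C_0}.$$

Appendix C gives the proof. Both bounds reflect the same mechanism. After an event of probability $p$, a procedure can afford about $N/p$ simulations. These reveal events of overall probability down to about $p^2/N$. Thus each re-training squares the probability of the remaining surprises, and about $\log_2\Lambda$ squarings lead from $1/N$ to $1/T$.

## 4 Extensions

### 4.1 A Hard Limit on the Number of Training Functions

The late rounds of Algorithm 1 are unlikely but large. To impose a hard limit, take $n_j=4rq$ in every round, and never interrupt round $J=\lceil1+2\log T/\log q\rceil$.

**Theorem 4.1.** *Suppose that at most $N$ training functions may be used, with probability one.*

1. *Under the conditions of Corollary 3.1, this variant, with suitable $\eta$ and $q$, satisfies $\mathbb ER_T\le36\Lambda\,\mathrm{BR}_T^\star+\sqrt{C_0}$.*
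2. *Theorem 3.2 holds with $\log_2\Lambda-16$ replaced by $\Lambda/33$.*

Appendix D gives the proof. In the setting of Theorem 2.1 with $\kappa>0$, the same $T^\kappa$ training functions therefore suffice for regret $O(\log^2T)$.

### 4.2 Outer BO and Multi-Stage Configurations

Katayama et al. search $\Theta$ by an outer BO instead of enumerating it. This can also be done in Algorithm 1. Suppose that the search returns a candidate whose average record is within a factor $\zeta\ge1$ of the minimum. Minimality is used only in (9) below, so (2) and (3) hold with their right-hand sides multiplied by $\zeta$.

Their multi-stage configurations are also covered. With $S$ stages there are $K^S$ candidates, and $O(S\log K)$ training functions suffice in expectation.

## 5 Related Work

**Tuning algorithms on sampled problems.** Hsu et al. (2019) studied empirical Bayes regret minimization for bandits. Sharma and Suggala (2025) gave sample complexity bounds for tuning UCB-type algorithms. Like those of Katayama et al. (2026), their guarantees on cumulative regret are additive and scale as $T/\sqrt N$, apart from complexity factors. Guo et al. (2026) computed the regret exponent of under-exploring two-armed algorithms, and compared selection on one fitted simulator with selection on an infinite ensemble. Theorem 2.1 identifies what a finite number of simulated runs selects. Its Lemma A.2 uses the change of measure of Lai and Robbins (1985), in the manner of Fan and Glynn (2025). Bayes regret of order $\log^2T$ is classical (Lai, 1987; see also Atsidakou et al., 2023).

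**Capping, restarts and model selection.** In algorithm configuration, rare expensive instances are known to prevent multiplicative guarantees on the mean cost of a configuration chosen in advance. The usual remedy is to cap costs at a quantile and leave the tail uncharged (Kleinberg et al., 2017; Weisz et al., 2018; Balcan et al., 2020). We borrow the quantile cap, along with restarts (Luby et al., 1993) and re-selection by simulation (Chang et al., 2004), but our guarantee charges all regret.

Posterior quantities have been used to reduce variance in policy search (Min et al., 2020) and to stop BO (Wilson, 2024). Afshar et al. (2026) use posterior-sampled regret to balance $K$ algorithms without simulating them. They obtain $\tilde O(d^\star K\sqrt T+\sqrt{KT})$, where $d^\star\sqrt T$ bounds the best algorithm's regret. With access to simulation, Theorem 3.1 has neither the factor $K$ nor the $\sqrt T$ term.

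## 6 Conclusion

Pre-trained GP-UCB needs $T^{1-o(1)}$ training functions to retain polylogarithmic regret. Monitoring and re-training reduce the expected number to $O(\log K)$ for arbitrary candidates, at the price of a doubly logarithmic factor that is unavoidable for simulation-based procedures.

The analysis assumes a correctly specified GP and exact posterior sampling, and we have not run experiments. The lower bound uses artificial candidates and is informative only for extremely long horizons. It does not cover procedures that draw training functions from a tilted distribution, and whether those can attain a constant factor remains open.

# Supplementary Appendix

We write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail.

## A Proof of Theorem 2.1

We use the following standard result.

**Theorem A.1** (Dambis–Dubins–Schwarz; Revuz and Yor, 1999, Chapter V). *A continuous martingale $M$ with $M_0=0$ can be written as $M_s=\mathsf B(\langle M\rangle_s)$ for a Brownian motion $\mathsf B$, possibly on an enlarged probability space.*

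Rescale so that $\sigma_{\rm noise}=1$. Put $m=|\mathcal X|$, $\ell=\log T$, $\Omega=\Sigma_0^{-1}$ and $\|u\|_\Omega^2=u^\top\Omega u$, and let $\lambda$ be the largest eigenvalue of $\Omega$. Constants do not depend on $T$ or $\theta$.

Let $S_x(n)$ be the sum of the first $n$ terms of the noise sequence at $x$. Let $n_t(x)$ count the evaluations of $x$, and put $D_t=\operatorname{diag}(n_t)$ and $s_t=(S_x(n_t(x)))_x$. The posterior covariance is $\Sigma_t=(\Omega+D_t)^{-1}$, and hence
$$\mu_t-f=\Sigma_t\Omega(\mu_0-f)+\Sigma_ts_t,\qquad \frac1{n_t(x)+\lambda}\le\sigma_t^2(x)\le\frac1{n_t(x)}.\tag{4}$$
Define
$$V=\max_{x,\ 0\le t\le T}\frac{|\mu_t(x)-f(x)|}{\sigma_t(x)},\qquad \xi=\max_{x,\ 1\le n\le T}\frac{|S_x(n)|}{\sqrt n}.$$
By Cauchy–Schwarz in the inner product defined by $\Sigma_t$, the two terms of $\mu_t(x)-f(x)$ in (4) are bounded in absolute value by $\sigma_t(x)\|f-\mu_0\|_\Omega$ and $\sigma_t(x)\sqrt m\,\xi$. Thus
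$$V\le\|f-\mu_0\|_\Omega+\sqrt m\,\xi.\tag{5}$$

**Lemma A.1.** *For $v\ge1$ and $T\ge3$, both $\mathbb P(\xi>v)$ and $\mathbb P(V>v)$ are at most $C\ell v^2e^{-v^2/2}$.*

*Proof.* An interval $[u_0,u_1]$ is covered by at most $1+2v^2\log(u_1/u_0)$ intervals of the form $[u,(1+v^{-2})u]$. On each, the Brownian maximal inequality bounds the probability that $|\mathsf B(s)|>v\sqrt s$ for some $s$ by $2e^{-(v^2-1)/2}$. Taking $[u_0,u_1]=[1,T]$ proves the claim for $\xi$.

For $V$, fix $x$. The increments of $\mu_0(x),\dots,\mu_T(x),f(x)$ are predictable multiples of independent standard normal innovations. Their conditional variances are $\sigma_{t-1}^2(x)-\sigma_t^2(x)$ and finally $\sigma_T^2(x)$, which sum to the constant $\sigma_0^2(x)$.

Realize the innovations as unit increments of a Brownian motion, and apply Theorem A.1 to the resulting stochastic integral. Reversing time at $\sigma_0^2(x)$ gives a Brownian motion $\mathsf B$ with $f(x)-\mu_t(x)=\mathsf B(\sigma_t^2(x))$ for all $t\le T$. Now apply the covering bound on $[1/(T+\lambda),\sigma_0^2(x)]$. ∎

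**Lemma A.2.** *For each $\delta>0$ there is $c>0$ such that $\mathrm{BR}_T(\theta)\ge cTe^{-(1+\delta)\theta^2/2}$ for all large $T$ and all $\theta\in\Theta$.*

*Proof.* Choose a nonconstant $f^\circ$ with $\|f^\circ-\mu_0\|_\Omega<h$, and a point $z$ with $\Delta=\max f^\circ-f^\circ(z)>0$. Take $\epsilon>0$ small enough that $\|f-\mu_0\|_\Omega\le h$ on the cube $U=\{\|f-f^\circ\|_\infty<\epsilon\}$.

Let $E$ be the event that $|S_x(n)|\le\epsilon n$ for all $x$ and $n\ge1$. It has positive probability. Indeed, require the first $k$ noises at each point to lie in $[-\epsilon/2,\epsilon/2]$, and the sum of the next $n$ to be at most $\epsilon n+\epsilon k/2$ in absolute value for all $n$. The second requirement has positive probability for large $k$, by the strong law.

On $E$ we have $s_t=D_tu$ with $\|u\|_\infty\le\epsilon$. Hence $\Sigma_ts_t=u-\Sigma_t\Omega u$ has entries at most $C_1\epsilon$ in absolute value. If also $f\in U$, then (4) gives
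$$|\mu_t(x)-f(x)|\le h\sigma_t(x)+C_1\epsilon .$$
Since $\theta\ge h$, the acquisition value of the maximizer is always at least $f^\star-C_1\epsilon$. That of $z$ is at most $f(z)+(\theta+h)/\sqrt{n_t(z)}+C_1\epsilon$. Therefore, for small $\epsilon$,
$$n_T(z)\le\nu:=\Big\lfloor\frac{(\theta+h)^2}{(\Delta-2\epsilon-2C_1\epsilon)^2}\Big\rfloor+1 .$$

Raise $f(z)$ by $\Delta'=\Delta+3\epsilon$, and lower the first $\nu$ noises at $z$ by $\Delta'$. The observations do not change, but $z$ now exceeds every other point by at least $\epsilon$. So $R_T\ge\epsilon(T-\nu)$ on the image of $\{f\in U\}\cap E$. By the Gaussian density ratio, this image has probability at least
$$\mathbb P(f\in U+\Delta'e_z)\,\mathbb P(E)\,\exp\{-\nu(\Delta'^2/2+\Delta'\epsilon)\}.$$
As $\epsilon\downarrow0$, the coefficient of $-(\theta+h)^2$ in the exponent tends to $1/2$. Fixing a small $\epsilon$ and noting that $\nu=O(\ell)$ proves the lemma. ∎

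Put $\Delta_x=f^\star-f(x)$ and $\Delta_0=\ell/\sqrt T$, and define
$$H=\sum_{\Delta_x\ge\Delta_0}\frac1{\Delta_x},\qquad Y=\sum_{0<\Delta_x<\Delta_0}\min\Big\{\frac{16\ell}{\Delta_x},T\Delta_x\Big\},\qquad G=\sum_x\Delta_x .$$

**Lemma A.3.** *If $\theta\in\Theta$ and $V\le\theta$, then, with a deterministic $o(1)$ that is uniform in $\theta$,*
$$(1-o(1))(\theta-V)^2H-\lambda G\le R_T\le(\theta+V)^2H+Y+G.$$

*Proof.* The maximizer always has acquisition value at least $f^\star$. Hence $x$ is chosen only when $\Delta_x\le(\theta+V)/\sqrt{n_t(x)}$, and so $n_T(x)\le(\theta+V)^2/\Delta_x^2+1$. Together with $n_T(x)\le T$ and $(\theta+V)^2\le16\ell$, this gives the upper bound.

When the most frequent point is chosen for the last time, it has at least $T/m-1$ observations. Its acquisition value is then at most $f^\star+C\sqrt{\ell/T}$. Comparing with any $x$ gives
$$\frac{\theta-V}{\sqrt{n_T(x)+\lambda}}\le\Delta_x+C\sqrt{\ell/T}.$$
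Since $\sqrt{\ell/T}=o(\Delta_0)$, the lower bound follows. ∎

*Proof of Theorem 2.1.*

**The best candidate.** For $x\ne x'$, the difference $f(x')-f(x)$ has a bounded density. Integration gives
$$\mathbb EH=O(\ell),\qquad \mathbb EY=O(\ell\log\ell),\qquad \mathbb P(Y>0)=O(\Delta_0).$$
For the largest $\theta\in\Theta$, Lemma A.1 gives $\mathbb P(V>\theta)\le T^{-2+o(1)}$. Since $R_T\le TG$ and $\mathbb EG^4<\infty$, this event contributes $o(1)$ to the Bayes regret by Hölder's inequality. Lemma A.3 now yields $\mathrm{BR}_T^\star=O(\ell^2)$.

**Negligible terms.** Fix a small $\delta>0$, and let bars denote averages over the training functions. For each training function, let $I$ indicate that the right-hand side of (5) exceeds $\delta\sqrt\ell$ for some candidate.

The noise is independent of $H$. Moreover, $\mathbb E[He^{\|f-\mu_0\|_\Omega^2/4}]=O(\ell)$, because the tilted law is again a nondegenerate Gaussian. With Lemma A.1 and $K=O(\sqrt\ell)$, these facts give $\mathbb E[HI]=O(T^{-c})$ for some $c>0$. We claim that
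$$\overline Y+\overline G+\ell\,\overline{HI}=o_p(\ell\,\overline H).\tag{6}$$

If $\kappa=0$, then $\overline Y=0$ with probability $1-O(N\Delta_0)\to1$. Also $1/\overline H=O_p(1)$, since Markov's inequality gives $\mathbb P(\overline H<u/2)\le2\mathbb P(H<u)$. This proves (6).

If $\kappa>0$, put $\beta=\min\{\kappa,1/2\}/2$ and $H'=\sum_{\Delta_x\ge T^{-\beta}}\Delta_x^{-1}$, so that $H'\le H$ for large $T$. The gap between the two largest values of $f$ has a density bounded below near zero, and hence $\mathbb EH'\ge c\ell$. Also $\mathbb EH'^2=O(T^\beta)=o(N)$. Chebyshev's inequality gives $\overline H\ge c\ell/2$ with probability tending to one, which again proves (6).

**The selected weight is small.** Put $\alpha=\sqrt{2\kappa}$, and let $\theta_1$ be the largest grid point not exceeding $(\alpha+\delta)\sqrt\ell$. By Lemma A.1, all $N$ runs of $\theta_1$ have $V\le\theta_1$, except with probability at most $NT^{-(\alpha+\delta)^2/2+o(1)}\to0$. Lemma A.3, (5) and (6) then give
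$$\widehat{\mathrm{BR}}_T(\theta_1)\le\{(\alpha+2\delta)^2+o_p(1)\}\,\ell\,\overline H .$$
Applying the lower bound of Lemma A.3 to the training functions with $I=0$ gives
$$\min_{\theta\ge(\alpha+4\delta)\sqrt\ell}\widehat{\mathrm{BR}}_T(\theta)\ge\{(\alpha+3\delta)^2-o_p(1)\}\,\ell\,\overline H .$$
As $\delta$ is arbitrary, $\hat\theta_N^2\le(2\kappa+o_p(1))\ell$. By Lemma A.2, $\mathrm{BR}_T(\hat\theta_N)\ge T^{1-\kappa-o_p(1)}$.

**The reverse inequalities.** Splitting on $\{G\le\ell\}$ gives $\mathbb E_\theta R_T^2\le T\ell\,\mathrm{BR}_T(\theta)+1$ for large $T$. If $\mathrm{BR}_T(\theta)\ge T^{1-\kappa+\delta}$, Chebyshev's inequality therefore gives
$$\mathbb P\{\widehat{\mathrm{BR}}_T(\theta)\le\mathrm{BR}_T(\theta)/2\}\le T^{-\delta+o(1)}.$$
The best candidate has empirical regret $O_p(\ell^2)$. By a union bound, no such $\theta$ is selected, with probability tending to one. Hence $\mathrm{BR}_T(\hat\theta_N)\le T^{1-\kappa+o_p(1)}$, and Lemma A.2 gives $\hat\theta_N^2\ge(2\kappa-o_p(1))\ell$. ∎

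## B Proofs of Theorem 3.1 and Corollary 3.1

We use Gaussian isoperimetry in the following form.

**Theorem B.1** (Borell, 1975). *Let $g$ be a continuous Gaussian process on a compact set, with arbitrary mean and variances at most $v^2$. If $\mathbb P(\max g\le b)=\Phi(z)$, then $\mathbb P(\max g\le b+vs)\ge\Phi(z+s)$ for all $s\ge0$.*

**Lemma B.1.** *If $c=\max g\ge0$ and $b\ge0$, then*
$$\mathbb E(c-b)^+\le\mathbb P(c>b)\big(2\mathbb Ec+v\sqrt{\pi/2}\big).$$

*Proof.* The claim is immediate if $\mathbb P(c>b)$ is zero or at least $1/2$. Otherwise $z>0$ in Theorem B.1, so $\mathbb P(c>b+vs)\le\bar\Phi(z+s)\le e^{-s^2/2}\bar\Phi(z)$. Integrate over $s\ge0$. ∎

The next lemma analyzes one round without any tail assumption.

**Lemma B.2.** *Let $X,X^{(1)},\dots,X^{(n)}$ be i.i.d. nonnegative integrable vectors indexed by $\Theta$, with $n\ge r$. Let $\hat\theta$ minimize $\sum_iX_\theta^{(i)}$, and let $B$ be the $r$-th largest of the $X_{\hat\theta}^{(i)}$. Then*
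$$\mathbb P(X_{\hat\theta}>B)\le\frac{2r}n,\qquad \mathbb E\min\{X_{\hat\theta},B\}\le(1+\eta)\min_\theta\mathbb EX_\theta .$$

*Proof.* Write $S_\theta(b)=\mathbb P(X_\theta>b)$. Given $X_\theta^{(i)}=x$, draw $U_\theta^{(i)}$ uniformly between $S_\theta(x)$ and $\mathbb P(X_\theta\ge x)$, independently across $i$. Each $U_\theta^{(i)}$ is uniform on $[0,1]$. Let $U_{\theta,k}$ be the $k$-th smallest of these, with $U_{\theta,n+1}=1$. Since $X_\theta^{(i)}\le b$ implies $U_\theta^{(i)}\ge S_\theta(b)$,
$$S_\theta(b)\le U_{\theta,k_\theta(b)+1},\qquad k_\theta(b):=\#\{i:X_\theta^{(i)}>b\}.\tag{7}$$

Define $\gamma=\max_\theta\max_{r\le k\le n+1}U_{\theta,k}/k$. Let $\gamma_i$ be the same quantity for the sample of size $n-1$ that omits index $i$. Deleting a value cannot decrease an order statistic, so $\gamma\le\gamma_i$. Also, $\gamma_i$ is independent of $X^{(i)}$. With $u=\sqrt{\log(4K)/r}\le\eta/3$, we claim that
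$$n\,\mathbb E\gamma_i\le1+2u.\tag{8}$$

For fixed $\theta$, the order statistics of the reduced sample have the law of $(\Gamma_k/\Gamma_n)_{k\le n}$, where $\Gamma_k$ are partial sums of independent standard exponentials. This vector is independent of $\Gamma_n$, so the conditional mean of $\Gamma_k$ given the vector is $n\Gamma_k/\Gamma_n$. Apply conditional Jensen, and then Doob's $L^2$ inequality, using that $\Gamma_k/k$ is a reverse martingale:
$$\mathbb E\exp\Big\{ru\max_{r\le k\le n}\frac{n\Gamma_k}{k\Gamma_n}\Big\}\le\mathbb E\max_{r\le k\le n}e^{ru\Gamma_k/k}\le4\,\mathbb Ee^{u\Gamma_r}=4(1-u)^{-r}.$$
Sum over $\theta$ and apply Jensen again. Since $-\log(1-u)\le u+u^2$, we get $ru\,n\mathbb E\gamma_i\le\log(4K)+r(u+u^2)$, which is (8).

We have $k_{\hat\theta}(B)\le r-1$, so (7) gives $S_{\hat\theta}(B)\le r\gamma$. With (8), this proves the first assertion.

For $b<B$ we have $k_{\hat\theta}(b)\ge r$, so $S_{\hat\theta}(b)\le(1+1/r)\gamma\,k_{\hat\theta}(b)$. Hence, for every fixed $\theta$,
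$$\int_0^BS_{\hat\theta}(b)\,db\le\Big(1+\frac1r\Big)\gamma\sum_iX_{\hat\theta}^{(i)}\le\Big(1+\frac1r\Big)\sum_i\gamma_iX_\theta^{(i)}.\tag{9}$$
The left-hand side is the conditional mean of $\min\{X_{\hat\theta},B\}$ given the sample. Take expectations, and use independence, (8), and $(1+1/r)(1+2u)\le1+3u\le1+\eta$. ∎

*Proof of Theorem 3.1.* Everything that the algorithm generates depends on $f$ only through earlier real observations. The conditional law of $f$ given its entire history is therefore the usual GP posterior.

Condition on the history before round $j$. The simulations of that round are independent of $f$. If the real run were never interrupted, its monitored regret would have the law of a fresh simulated record of the selected candidate. Thus Lemma B.2 applies conditionally. By (1) and $T'\le T$, the mean record of $\theta$ is at most the conditional mean of $\rho_\theta(f)$.

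**Number of training functions.** Let $O_j$ be the event that round $j$ takes place and exceeds its cap, and let $O_0$ be the sure event. Round $j$ takes place only on $O_{j-1}$. Lemma B.2 gives $\mathbb P(O_j)\le(2r/n_j)\mathbb P(O_{j-1})$, so
$$\mathbb P(O_j)\le2^{-j}q^{1-2^j},\qquad \sum_{j\ge1}\sqrt{\mathbb P(O_j)}\le2.42/\sqrt q.\tag{10}$$
The expected number of training functions is at most $\sum_{j\ge1}n_j\mathbb P(O_{j-1})\le8rq$.

**Regret within the caps.** By (1), $\mathbb ER_T=\mathbb E\sum_tc_t$. Split the monitored regret of round $j$ into its minimum with $B_j$ and its excess over $B_j$. By Lemma B.2, the first part has mean at most $(1+\eta)\mathbb E[\rho_\theta(f)\mathbf 1_{O_{j-1}}]$, for every fixed $\theta$.

**Excess over the caps.** Suppose that step $t$ belongs to round $j$, and let $b_t\ge0$ be the unused part of the cap. This event and $b_t$ are $\mathcal F_t$-measurable. The process $\tilde f_t-\tilde f_t(x_t)$ has conditional variances at most $4C_0$, and $\mathbb E[c_t\mid\mathcal F_t]\le2\mathbb E[\|f\|_\infty\mid\mathcal F_t]$. Since $c_t$ and $f$ are conditionally independent, Lemma B.1 gives
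$$\mathbb E[(c_t-b_t)^+\mid\mathcal F_t]\le\mathbb E\big[(4\|f\|_\infty+3\sqrt{C_0})\mathbf 1\{c_t>b_t\}\mid\mathcal F_t\big].$$
Within round $j$, the events $\{c_t>b_t\}$ partition $O_j$. By Cauchy–Schwarz, the mean excess in that round is at most $7\sqrt{C_0\mathbb P(O_j)}$. Summing over rounds and using (10),
$$\mathbb ER_T\le(1+\eta)\sum_{j\ge0}\mathbb E[\rho_\theta(f)\mathbf 1_{O_j}]+17\sqrt{C_0/q}.\tag{11}$$

**Summation.** Applying Cauchy–Schwarz and (10) to the terms $j\ge1$ proves (3).

For (2), take the best $\theta$ and put $J=\lceil\log_2(2+2\log T/\log q)\rceil$. Each of the $J$ terms with $j<J$ is at most $\mathrm{BR}_T^\star$. For $j\ge J$, (10) gives $\mathbb P(O_j)\le2^{-j}/(qT^2)$. Since $\rho_\theta(f)\le2T\|f\|_\infty$, these terms sum to at most $5\sqrt{C_0/q}$. Substituting in (11) proves (2). ∎

*Proof of Corollary 3.1.* Take $\eta=N^{-1/8}$ and $q=\lceil N^{1/8}\rceil$. For large $T$, we have $8rq\le160N^{7/8}\le N$ and $27/\sqrt q\le1$. The factor in (2) is at most $(1+\eta)(2+\log_29+\log_2\Lambda)$. This is at most $\log_2\Lambda+6$ for large $T$, because $\eta\le(\log T)^{-1/2}$ and $\Lambda\le\log T$. ∎

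## C Proof of Theorem 3.2

Put $L=\lfloor\log_2\Lambda\rfloor-8$, $K=L^{2L}$ and $b=\sqrt{8\log N}$. The assumptions imply
$$\log T>45000,\qquad 8\le L\le\log T\le N^{1/4},\qquad \log(4K)\le\sqrt N .$$

**The GP.** Starting from $A_0=0$, define
$$a_{g+1}=A_g+2b,\qquad A_g^2=a_1^2+\dots+a_g^2 .$$
Let $a=(a_1,\dots,a_L)$ and $A=A_L$. Since $A_{g+1}\le\sqrt2A_g+2b$, we have $1\le A^2\le25b^22^L\le\log T$.

Let $Z\sim\mathcal N(0,I_L)$ and $W=a^\top Z/A-A$. On a domain of $L+2$ points, set
$$f(x^\circ)=0,\qquad f(x^\bullet)=W,\qquad f(u_j)=Z_j/T\quad(1\le j\le L).$$
Then $C_0\le2\log T$, and every sequence of evaluations satisfies
$$\Big|R_T-\sum_{t=1}^T\big(W^+-W\mathbf 1\{x_t=x^\bullet\}\big)\Big|\le2\max_j|Z_j|.\tag{12}$$
The summands are nonnegative, and the right-hand side has mean at most $2L$.

Put $w=\mathbb EW^+$. Then
$$w=\int_0^\infty s\,\phi(s+A)\,ds\ge e^{-A^2/2}\phi(1)\int_0^{1/A}se^{-As}ds\ge\frac{e^{-A^2/2}}{16A^2},$$
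so $Tw\ge\sqrt T/(16\log T)$.

We use two further laws, which change only the distribution of the true $Z$ and leave the procedure's sampling rules unchanged. Let $d\mathbb Q/d\mathbb P=W^+/w$, and let $Z\sim\mathcal N(a,I_L)$ under $\mathbb P_a$. Since $d\mathbb P_a/d\mathbb P=e^{AW+A^2/2}$,
$$\frac{d\mathbb Q}{d\mathbb P_a}\le16A^2\,W^+e^{-AW}\le6A.\tag{13}$$

**The candidates.** Say that *test $j$ passes* if $Z_j>a_j-b$, and put $\tau=\lfloor T/L\rfloor+1$. A candidate of *depth* $d\in\{1,\dots,L\}$ acts as follows.

1. It evaluates $x^\circ$ for $\tau$ steps.
2. It evaluates $u_1,u_2,\dots$, stopping after the first failed test or after $u_d$.
3. If $d=L$, all tests passed, and $W>0$, it spends the remaining steps at $x^\bullet$. Otherwise it spends them at $x^\circ$.

By (13), some test fails with $\mathbb Q$-probability at most $6ALN^{-4}\le L^{-2}$. If the family contains a candidate of depth $L$, then (12) gives
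$$\mathrm{BR}_T^\star\le(\tau+L)w+\frac{Tw}{L^2}+2L\le Tw\Big(\frac1L+\frac2{L^2}\Big).\tag{14}$$

Call a real run *mature* once it has made $\tau$ evaluations. At most $L-1$ runs can mature. The *frontier* is the largest depth of a mature run, or zero if there is none. While the frontier is $g<L$, the point $x^\bullet$ has not been evaluated, and the real observations involve only $Z_1,\dots,Z_g$. A training function drawn at frontier $g<L$ is *lucky* if it passes test $g+1$.

**Lemma C.1.** *For every assignment of depths, a lucky function is drawn with $\mathbb Q$-probability at most $L^{-2}$.*

*Proof.* Let $N_g$ count the draws at frontier $g$, and let $F_g$ be the event that one of them is lucky. Coordinate $g+1$ of each such draw is a fresh standard normal. Hence
$$\mathbb P(F_g)\le\bar\Phi(A_g+b)\,\mathbb EN_g\le e^{-A_g^2/2-A_gb}N^{-4}\,\mathbb EN_g .$$

The event $F_g$ depends on $Z$ only through $Z_1,\dots,Z_g$. The likelihood ratio of $\mathbb P_a$ to $\mathbb P$ on these coordinates is
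$$\exp\Big\{A_g^2/2+\sum_{i\le g}a_i(Z_i-a_i)\Big\}.$$
It exceeds $e^{A_g^2/2+A_gb}$ with $\mathbb P_a$-probability at most $\bar\Phi(b)\le N^{-4}$. Thus $\mathbb P_a(F_g)\le N^{-4}(1+\mathbb EN_g)$.

Summing over $g<L$ and using the budget gives at most $2N^{-3}$. By (13), the $\mathbb Q$-probability is at most $12AN^{-3}\le L^{-2}$. ∎

Now draw the $K$ depths independently, with $\Pr(d\ge j)=L^{-2(j-1)}$ for $1\le j\le L$.

**Lemma C.2.** *Fix $Z$ and all random seeds of the procedure, including those for training functions. Over the random depths, the probability that $x^\bullet$ is evaluated although no lucky function is drawn is at most $1/L$.*

*Proof.* For $0\le g\le L-2$, consider the execution in which each depth $d$ is replaced by $\min\{d,g+1\}$. Let $\theta_g$ be the first candidate of truncated depth $g+1$ that matures in this execution, if one exists. It is determined by the truncated depths. The probability that it exists and has true depth at least $g+2$ is therefore at most $L^{-2}$. With probability at least $1-1/L$, this happens for no $g$.

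Suppose that the true execution draws no lucky function. We claim that it agrees with the truncated execution up to and including the step at which the frontier first exceeds $g$. Before that step, mature runs have depth at most $g$, and all other real runs propose $x^\circ$. Every training function drawn so far fails one of the tests $1,\dots,g+1$, so truncation changes no simulated trajectory. Induction over the operations proves the claim.

Consequently, a candidate that raises the frontier from $g\le L-2$ must be $\theta_g$. Outside the exceptional event, each maturation therefore raises the frontier by at most one. Since at most $L-1$ runs mature, the frontier never reaches $L$. ∎

*Proof of Theorem 3.2.* By the two lemmas, the average over depths of $\mathbb Q(x^\bullet\text{ is evaluated})$ is at most $1/L+1/L^2$. A candidate of depth $L$ exists with probability at least $1-e^{-L^2}$. Hence some family contains such a candidate and has $\mathbb Q(x^\bullet\text{ is evaluated})\le2/L$.

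For this family, (12) and (14) give
$$\mathbb ER_T\ge Tw(1-2/L)-2L,\qquad (L-7)\,\mathrm{BR}_T^\star\le Tw(1-5/L).$$
Therefore
$$\mathbb ER_T-(L-7)\,\mathrm{BR}_T^\star\ge\frac{Tw}L\ge\frac{\sqrt T}{16\log^2T}\ge T^{1/3}\sqrt{C_0}.$$
Finally, $L-7\ge\log_2\Lambda-16$. ∎

## D Proof of Theorem 4.1

**Upper bound.** The variant uses at most $4rqJ$ training functions. Lemma B.2 gives $\mathbb P(O_j)\le(2q)^{-j}\le2^{-j}/q$ for $1\le j\le J$. The argument for (11) bounds the expected regret up to and including the crossing of the last cap by
$$(1+\eta)J\,\mathrm{BR}_T^\star+17\sqrt{C_0/q}.$$
Later steps occur only on $O_J$, and contribute at most $2T\sqrt{C_0\mathbb P(O_J)}\le2\sqrt{C_0/q}$.

Take $\eta=1$ and $q=\lceil N^{1/8}\rceil$. Then $J\le18\Lambda\le18N^{1/4}$. For large $T$, we have $4rqJ\le1440N^{7/8}\le N$ and $19/\sqrt q\le1$, which proves the first claim.

**Lower bound.** In Appendix C, take $L=\lfloor\Lambda/32\rfloor$ and $a_j=2b$ for all $j$. We still have $8\le L\le\log T$ and $1\le A^2=32L\log N\le\log T$.

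Apart from these bounds, the recursion for $a_j$ was used only in Lemma C.1. Now each draw is lucky with conditional probability at most $\bar\Phi(b)\le N^{-4}$, whatever the value of $Z$. There are at most $N$ draws, so that lemma still holds. The rest of the proof is unchanged, and $L-7\ge\Lambda/33$ for $\Lambda\ge2^{16}$. ∎
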